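\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VS}{\hat V_{\mathrm{SCLIME}}}
\newcommand{\VR}{\hat V_{\mathrm{RSCLIME}}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Rates for Spatial-Sign Precision Matrix Estimation\\ with Arbitrary Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SCLIME estimator of Lu and Feng applies constrained $l_1$ minimization to the spatial-sign covariance matrix centred at the spatial median. Their error bound contains an approximation term $p^{-1/2}$ and the squared matrix $l_1$ norm of the target. It requires bounded eigenvalues and sub-Gaussian inverse radii. For the same estimator we reduce the approximation term to $p^{-1}$, and to $p^{-2}$ for graph recovery, and we show that both orders are exact. We remove the $l_1$ norm from the operator and Frobenius rates. We also remove the upper eigenvalue bound, for estimation up to scale, and every assumption on the radii, which may be chosen by an adversary who sees all the directions. Arbitrary radii cost at most a factor $\sqrt{\log p}$, and an inverse moment of order above one avoids this cost. Finally, a one-step refinement eliminates both the approximation term and the logarithmic factor. It attains the Gaussian minimax rates with unknown centre and radii that depend on the directions, a model in which Kendall's tau is inconsistent.
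\end{abstract}

\section{Introduction}

A precision matrix of order $p$ can be estimated from $n\ll p$ observations when it is sparse. Suppose that each column has $l_1$ norm at most $T$, and that the $q$th powers of its absolute entries sum to at most $s$, where $0\le q<1$. Write $\epsilon_n=\sqrt{\log p/n}$. For light-tailed data, the CLIME estimator of \cite{CLL} has entrywise error of order $T^2\epsilon_n$ and operator norm error of order $s(T^2\epsilon_n)^{1-q}$. The dependence on $T$ was reduced by \cite{SZ} and \cite{CLZ}. For Gaussian data with bounded $T$ and bounded eigenvalues, and in the usual sparse regime, the minimax rates are $\epsilon_n$ entrywise, $s\epsilon_n^{1-q}$ in operator norm and $s\epsilon_n^{2-q}$ in normalized squared Frobenius norm \citep{RSZZ,CLZ}.

For heavy-tailed elliptical data, one line of work replaces sample correlations by a transform of Kendall's tau \citep{LHZ,ZL,BK}. The transform needs no moments and has no approximation error. It does rely on the independence of the radius and the direction of an observation. So does the common device of removing the unknown centre by taking differences of observations.

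A second line uses spatial signs. \cite{LF} run CLIME on the spatial-sign covariance matrix centred at the spatial median, and call the result SCLIME. Their Theorem 1 gives the CLIME bounds with $\epsilon_n+p^{-1/2}$ in place of $\epsilon_n$. It assumes bounded eigenvalues and a sub-Gaussian inverse radius. The term $p^{-1/2}$ is still present in the recent monograph of \citet[Section 3.7]{F26}. At the population level more is known. \cite{DTV} give an integral formula for the eigenvalues of the spatial-sign covariance matrix, and \cite{LZ} expand them for bounded spectra. \cite{Nov} bounds the relative bias by a constant over the effective rank, which is $O(p^{-1})$ for bounded spectra. On the effect of centring, the analyses that we know all impose inverse moment conditions on the radius, both in fixed dimension \citep{DVT} and in high dimension \citep{ZPFW,F24}.

In this paper we first strengthen Theorem 1 of \cite{LF} without changing the estimator. There are two new ingredients. The first is that the \emph{inverse} of the scaled spatial-sign covariance matrix equals a multiple of the precision matrix plus a multiple of the identity, up to entries of order $p^{-2}$. This holds even when the effective rank is bounded. The second is a geometric analysis of the spatial median that is valid for all configurations of the radii at once. We then give lower bounds for the approximation terms and for a logarithmic cost of arbitrary radii. A refined estimator, RSCLIME, removes both. Table \ref{tab} compares the bounds in the setting of \cite{LF}.

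\begin{table}[h]
\centering
\caption{Orders of the error bounds under the assumptions of \cite{LF}, when $s\epsilon_n^{1-q}$ is small and $n\le p^6$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}\hline
&SCLIME, Lu and Feng&SCLIME, this paper&RSCLIME\\ \hline
Entrywise&$T^2(\epsilon_n+p^{-1/2})$&$T\epsilon_n+p^{-1}$&$\epsilon_n$\\
Operator&$s\{T^2(\epsilon_n+p^{-1/2})\}^{1-q}$&$s\epsilon_n^{1-q}+p^{-1}$&$s\epsilon_n^{1-q}$\\
Squared Frobenius$/p$&$s\{T^2(\epsilon_n+p^{-1/2})\}^{2-q}$&$s\epsilon_n^{2-q}+p^{-2}$&$s\epsilon_n^{2-q}$\\
Recoverable edge&$T^2(\epsilon_n+p^{-1/2})$&$T\epsilon_n+p^{-2}$&$\epsilon_n$\\ \hline
\end{tabular}
\end{table}

For independent elliptical observations and bounded $T$, rank methods already attain the rates in the last column for the inverse correlation matrix. Our results hold in a much larger model, where Kendall's tau fails. To our knowledge they are the first optimal rates for sparse precision matrices with an unknown centre and radii that depend on the directions.

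Section 2 defines the model and the estimators and states the main results. Section 3 applies them to graph recovery, and Section 4 lists open questions. The Appendix contains the proofs.

{\it Notations}: For a matrix $A$, $\|A\|_\infty$ and $\|A\|_1$ are the maximum and the sum of the absolute entries, and $\|A\|_{L_1}$ is the largest absolute column sum. The operator and Frobenius norms are $\|A\|_\op$ and $\|A\|_F$. The standard basis of $\R^p$ is $e_1,\dots,e_p$. We put $U(x)=x/\|x\|_2$ for $x\ne0$, $U(0)=0$ and $0^0=0$. The Euclidean distance from $x$ to the line spanned by $y$ is $\dist(x,\R y)$.

\section{Method}
\subsection{Setting}

We observe
\begin{equation}\label{model}
X_i=\mu+r_i\Lambda_0^{1/2}u_i,\qquad i=1,\dots,n.
\end{equation}
The centre $\mu$ is unknown. The shape matrix $\Lambda_0$ is positive definite with $\tr\Lambda_0=p$. The directions $u_i$ are independent and uniform on the unit sphere. The radii $r_i>0$ are arbitrary and may depend on all of $u_1,\dots,u_n$. As in \cite{LF}, the target is $V_0=\Lambda_0^{-1}=(v_{ij})$, whose columns we denote by $v_j$. We write $\langle x,x'\rangle_\Lambda=x^\top\Lambda_0x'$ and $|x|_\Lambda=\langle x,x\rangle_\Lambda^{1/2}$.

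If the radii are i.i.d.\ and independent of the directions, \eqref{model} is the elliptical model. If $r_i$ may depend on $u_i$, it is the model with elliptical directions \citep{Ran,Fra}, which contains skewed laws. It also covers scalar volatility processes, in which $r_i$ depends on the past.

Kendall's tau does not identify $\Lambda_0$ in this model. Take $\Lambda_0=I$, with $r_i=1$ if $u_{i1}u_{i2}>0$ and $r_i=t$ otherwise, and consider the first two coordinates. By reflection, the contributions of the two kinds of pairs with equal radii cancel. Pairs with unequal radii become concordant as $t\to0$. So tau tends to $1/2$, although $(\Lambda_0)_{12}=0$.

\subsection{Estimators}

Let $\hat\mu$ minimize $\sum_i\|X_i-x\|_2$ over $x\in\R^p$. Put
\[
U_i=U(X_i-\mu),\qquad \hat U_i=U(X_i-\hat\mu),\qquad S=\E\,U_1U_1^\top,\qquad \hat S=\frac1n\sum_{i=1}^n\hat U_i\hat U_i^\top .
\]
Let $\hat V_1=(\hat v^1_{ij})$ be any solution of
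\begin{equation}\label{prog}
\min\|V\|_1\quad\text{subject to}\quad\|p\hat SV-I\|_\infty\le\lambda_n .
\end{equation}
The estimator $\VS=(\hat v_{ij})$ of \cite{LF} takes for $\hat v_{ij}=\hat v_{ji}$ whichever of $\hat v^1_{ij}$ and $\hat v^1_{ji}$ has the smaller modulus.

Our refinement uses median splits of projections. Fix a subsample $\mathcal I$. For $x\neq0$, let $H(x)\subset\mathcal I$ index the $\lfloor|\mathcal I|/2\rfloor$ largest values of $x^\top X_i$, with ties broken by index. Define
\[
\hat A(x,x')=\pi\,\frac{|H(x)\triangle H(x')|}{|\mathcal I|},\qquad
\hat\rho(x,x')=\frac{\sin\hat A(x',x+x')}{\sin\hat A(x,x+x')}.
\]
The first is a form of the quadrant statistic of \cite{Blo}. It estimates the angle $A(x,x')$ between $x$ and $x'$ in the inner product $\langle\cdot,\cdot\rangle_\Lambda$. The second estimates $|x|_\Lambda/|x'|_\Lambda$, by the law of sines. Let $(\hat l_1,\dots,\hat l_p)$ be the positive multiple of $(1,\hat\rho(e_2,e_1),\dots,\hat\rho(e_p,e_1))$ with $\sum_k\hat l_k^2=p$, and let $\hat\Lambda_{jk}=\hat l_j\hat l_k\cos\hat A(e_j,e_k)$.

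With $m=\lfloor n/2\rfloor$, the refined estimator is computed in three steps.
\begin{enumerate}
\item From $X_1,\dots,X_m$ compute a pilot $\tilde V$. It is $\hat V_1$ if $n\le p^4\log p$, and $\hat\Lambda^{-1}$ otherwise. Let $\theta_j=\tilde Ve_j/\tilde V_{jj}$, with coordinates $\theta_j(k)$.
\item From $X_{m+1},\dots,X_n$ compute $\hat\sigma_j=\hat\rho(\theta_j,e_{j+1})\,\hat l_{j+1}$, with indices modulo $p$, and
\begin{equation}\label{step}
\check v_{jk}=\frac{\theta_j(k)}{\hat\sigma_j^2}+\frac{\theta_k(j)}{\hat\sigma_k^2}-\frac{\cos\hat A(\theta_j,\theta_k)}{\hat\sigma_j\hat\sigma_k}.
\end{equation}
\item Output $\VR=(\check v_{jk}\mathbf 1\{|\check v_{jk}|>\tau_n\})$.
\end{enumerate}
If a step is undefined, the output is zero. The procedure needs only the pilot and sorting. Formula \eqref{step} is the nodewise bias correction of \cite{Liu}, with sample moments replaced by median splits. Thresholding a corrected estimator follows \cite{RSZZ} and \cite{JG}.

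\subsection{Theoretical Results}

We work under the following assumptions. The third is used only for RSCLIME.

\begin{assumption}[Sparsity]\label{A1}
$\|V_0\|_{L_1}\le T$ and $\max_j\sum_i|v_{ij}|^q\le s$, where $0\le q<1$.
\end{assumption}
\begin{assumption}[Scale]\label{A2}
$\|V_0\|_\op\le\kappa$ and $\max_j(\Lambda_0)_{jj}\le\kappa$.
\end{assumption}
\begin{assumption}[No anticipation]\label{A3}
$(X_1,\dots,X_m)$ is independent of $(u_{m+1},\dots,u_n)$.
\end{assumption}

Assumption \ref{A1} is the sparsity condition of \cite{LF}. Assumption \ref{A2} follows from their eigenvalue condition, but it leaves $\|\Lambda_0\|_\op$ free. For example, let $V_0$ be proportional to the Laplacian of a bounded-degree expander plus $p^{-1}I$. Then $T$, $s$ and $\kappa$ are bounded, while $\|\Lambda_0\|_\op$ is of order $p$. Assumption \ref{A3} holds for independent observations, and for any radii that do not look into the future.

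Fix $\nu\in(1,2]$ and let $\xi_i=\|X_i-\mu\|_2$. The radii and the spectrum enter the bounds through
\[
\zeta_n=\frac{n^{-1}\sum_i\xi_i^{-\nu}}{(n^{-1}\sum_i\xi_i^{-1})^{\nu}}\ge1,\qquad
\gamma=1+\frac{\|\Lambda_0\|_\op\log p}{p},\qquad \varrho=\frac{\tr\Lambda_0^2}{p^2}.
\]
Always $\gamma\le1+\log p$, and $\gamma\le2$ if $\|\Lambda_0\|_\op\le p/\log p$. With an absolute constant $c_0$, fixed in Lemma \ref{est}, put
\[
\delta_n=\gamma^{c_0}\min\{\zeta_n,\sqrt{\log p}\}\sqrt{\frac{\log p}{n}}+p^{-3}.
\]
Let $a=1/\E(p/\|G\|_2^2)$, where $G\sim N(0,\Lambda_0)$. The positive constants $p_0,c,c_1,C,C_1,C_2$ depend only on $\kappa$ and $\nu$. In particular, they do not depend on $T$, $s$, $q$ or the radii.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, with $p\ge p_0$ and $\log p\le n^{\nu-1}$. There is an event of probability at least $1-p^{-2}$, determined by $u_1,\dots,u_n$, on which the following holds for every centre, all radii and every $\lambda_n\in[C_1\delta_n,1]$. Write $\Delta=\VS-aV_0$.

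(a) We have
\begin{align*}
\|\Delta\|_\infty&\le C(T\lambda_n+p^{-1}),&
\max_{i\ne j}|\Delta_{ij}|&\le C(T\lambda_n+p^{-2}),\\
\|\Delta\|_\op\le\|\Delta\|_{L_1}&\le C\{s(T\lambda_n)^{1-q}+p^{-1}\},&
p^{-1}\|\Delta\|_F^2&\le C\{s(T\lambda_n)^{2-q}+p^{-2}\}.
\end{align*}

(b) If also $s\lambda_n^{1-q}\le c_1$, then
\[
\|\Delta\|_\op\le C(s\lambda_n^{1-q}+p^{-1}),\qquad p^{-1}\|\Delta\|_F^2\le C(s\lambda_n^{2-q}+p^{-2}).
\]

(c) The scale satisfies $c\le a\le1$ and $1-a\le C\varrho$. Hence these bounds hold for $\VS-V_0$ after adding $C\varrho$ to the entrywise and operator bounds, $CT\varrho$ to the $L_1$ bound, and $C\varrho^2$ to the Frobenius bounds.
\end{theorem}

The proof is in Section \ref{pf1}. It compares $\VS$ with $(pS)^{-1}$, whose structure is given by Lemma \ref{pop}. The main step is Lemma \ref{est}. Whatever the radii are, centring at $\hat\mu$ moves the signs by a total of order $\sqrt n$, and it moves them along a vector with no large coordinate.

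Consider the assumptions of \cite{LF}, and take $\nu=2$. Then $\gamma\le2$ and $\varrho=O(p^{-1})$. Since $\xi_i^{-1}/\E\xi_i^{-1}$ is sub-Gaussian, Bernstein's inequality shows that $\zeta_n$ is bounded outside an event whose probability is exponentially small in $n$. So $\lambda_n\asymp\epsilon_n+p^{-3}$ is allowed, which gives the middle column of Table \ref{tab}. More generally, for i.i.d.\ data $\zeta_n=O_P(1)$ whenever $\E\xi_1^{-\nu}/(\E\xi_1^{-1})^\nu$ is bounded. With $\nu=3/2$ this covers the multivariate Laplace law, for which $\E\xi_1^{-2}=\infty$. If nothing is known about the radii, one can take $\lambda_n\asymp\gamma^{c_0}\log p/\sqrt n+p^{-3}$.

The next theorem shows that the two approximation terms and the extra logarithm really occur.

\begin{theorem}\label{sharp}
(a) Let $\Lambda_0=I+(e_1e_2^\top+e_2e_1^\top)/2$, $p\ge p_0$ and $n\ge p^5$. With probability at least $1-p^{-2}$, for all radii and every $\lambda_n\ge0$,
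\[
\|\VS-V_0\|_\infty\ge1/(2p).
\]

(b) In Theorem \ref{main}, suppose also that $\|\Lambda_0\|_\op\le\kappa$. On the same event, whenever $v_{ij}=0$,
\[
|\hat v_{ij}+4p^{-2}(\Lambda_0)_{ij}|\le CT\lambda_n .
\]

(c) Let $\Lambda_0=I$, $p\to\infty$ and $C\log^2p\le n\le p^{36}$. There are i.i.d.\ radii, independent of the directions, with $r_i\le1$ and $\E r_i^{-1}\le C$, for which the following holds with probability tending to one. We have $\|p\hat S-I\|_\infty\ge c\log p/\sqrt n$, and for every $\lambda_n$ that makes \eqref{prog} feasible,
\[
\|\hat V_1-V_0\|_{L_1}\ge c\log p/\sqrt n .
\]
\end{theorem}

The proof is in Section \ref{pf2}. By part (c), a bounded first inverse moment does not give $p\hat S$ the accuracy $\epsilon_n$. By Lemma \ref{est}, any order $\nu>1$ does when $\log p\le n^{\nu-1}$. The refined estimator is free of all three effects.

\begin{theorem}\label{ref}
Let Assumptions \ref{A1}--\ref{A3} hold and let $p\ge p_0$. Outside an event of probability at most $2p^{-2}$, the following is true. If $n\le p^4\log p$, suppose that $X_1,\dots,X_m$ and the pilot tuning parameter $\lambda_n$ satisfy the conditions of Theorem \ref{main}(b), with $m$ in place of $n$. If $n>p^4\log p$, read $\lambda_n=0$ below. Then for every $\tau_n\ge C_2(\epsilon_n+s\lambda_n^{2-q})$,
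\begin{gather*}
\|\VR-V_0\|_\infty\le2\tau_n,\qquad
\|\VR-V_0\|_\op\le\|\VR-V_0\|_{L_1}\le2s\tau_n^{1-q},\\
p^{-1}\|\VR-V_0\|_F^2\le4s\tau_n^{2-q}.
\end{gather*}
\end{theorem}

The proof is in Section \ref{pf3}. Here the target is $V_0$ itself, with no scale factor. If $\|\Lambda_0\|_\op\le p/\log p$, the pilot can use $\lambda_n=C\log p/\sqrt n$ for all radii. Then $\tau_n\asymp\epsilon_n$ is allowed as soon as
\[
s\le c\,n^{(1-q)/2}(\log p)^{q-3/2}.
\]
For an unrestricted spectrum, only the power of the logarithm in this condition changes. The resulting rates $\epsilon_n$, $s\epsilon_n^{1-q}$ and $s\epsilon_n^{2-q}$ are the Gaussian minimax rates recalled in Section 1. If $\gamma$ and $\zeta_m$ are bounded, the condition $s\epsilon_n^{1-q}\le c$ suffices, with $c$ now depending on these bounds.

\section{Application}
\subsection{Elliptical Graphical Model}

In an elliptical model with a covariance matrix, the zeros of $V_0$ are the vanishing partial correlations. They do not depend on the scale of $V_0$, and they are unchanged when a multiple of the identity is added. So the terms of order $p^{-1}$ do not affect graph recovery. Let $\theta_{\min}$ be the smallest modulus of a nonzero off-diagonal entry of $V_0$.

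\begin{theorem}\label{graph}
(a) In the setting of Theorem \ref{main}, let $\tau\ge C(T\lambda_n+p^{-2})$ and $\theta_{\min}>2\tau/a$. Then $\hat v_{ij}\mathbf 1\{|\hat v_{ij}|>\tau\}$ has the same sign as $v_{ij}$, zero included, for all $i\ne j$.

(b) In the setting of Theorem \ref{ref}, the same is true of the entries of $\VR$ if $\theta_{\min}>2\tau_n$.
\end{theorem}

The proof is in Section \ref{pf4}. Theorem 3 of \cite{LF} needs $\theta_{\min}$ of order $T^2(\epsilon_n+p^{-1/2})$. For bounded $T$, it therefore reaches edges of size $\epsilon_n$ only when $n=O(p\log p)$. Under the same assumptions, part (a) extends this range to $n=O(p^4\log p)$. Part (b) has no such restriction.

\section{Conclusion}

The approximation error of SCLIME has order $p^{-1}$, and it creates spurious edges only at order $p^{-2}$. Centring at the spatial median needs no assumption on the radii, at a price of at most $\sqrt{\log p}$. One correction step based on median splits restores the Gaussian rates.

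Some questions remain open. We do not know whether SCLIME needs the factor $T$ in Theorem \ref{main}(a), or the factor $\gamma^{c_0}$. Theorem \ref{sharp}(c) concerns the solution of \eqref{prog} before symmetrization. Theorem \ref{ref}, unlike Theorem \ref{main}, excludes radii that anticipate later directions. We have not optimized constants or studied numerical performance.

\section{Appendix}

Write $\Lambda=\Lambda_0$, $L=\log p$ and $\hat\Sigma=p\hat S$. The constants $c,C$ may change from line to line, and $p\ge p_0$ throughout. Assumption \ref{A2} gives $\|x\|_2\le\sqrt\kappa\,|x|_\Lambda$. Since $v_{jj}\ge1/\Lambda_{jj}$ and $\tr\Lambda=p$, we have $1/\kappa\le v_{jj}\le\kappa$ and $T,s,\kappa\ge1$. We use the Hoeffding, Bernstein, Hanson--Wright and Gaussian concentration inequalities in their standard forms \citep{Ver}.

\subsection{Appendix A: Proofs for SCLIME}

\begin{lemma}[Approximation error]\label{pop}
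Under Assumption \ref{A2}, $W=(pS)^{-1}$ has the form $W=a(V_0+bI-R)$, where $R$ is a matrix function of $V_0$ and
\begin{gather*}
c\le a\le1-2/p,\qquad1-a\le C\varrho,\qquad0<b\le C/p,\\
0\preceq R\preceq bI,\qquad\|R\|_\infty\le Cp^{-2},\qquad\|R\|_{L_1}\le C/p .
\end{gather*}
Moreover $c\Lambda\preceq pS\preceq C\Lambda$, and the columns of $W$ satisfy $|w_j|_\Lambda\le C$ and $|w_j-av_j|_\Lambda\le C/p$. If also $\|\Lambda\|_\op\le\kappa$, then $b=2/p+O(p^{-2})$ and $\|R-4p^{-2}\Lambda\|_\op\le Cp^{-3}$.
\end{lemma}

\begin{proof}
Let $Q=\|G\|_2^2$ and $\phi(t)=\E e^{-tQ}=\det(I+2t\Lambda)^{-1/2}$. Exponential tilting gives the matrix form of the formula of \cite{DTV}:
\[
S=\int_0^\infty\E(GG^\top e^{-tQ})\,dt=\int_0^\infty\phi(t)(V_0+2tI)^{-1}dt .
\]
Put $M_k=\E(p/Q)^k$, so that $a=1/M_1$. Let $\tau/2$ have density proportional to $\phi$ on $(0,\infty)$. Since $\int t^k\phi(t)\,dt=k!\,\E Q^{-k-1}$,
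\[
pS=M_1\E(V_0+\tau I)^{-1},\qquad \E\tau^k=\frac{2^kk!\,M_{k+1}}{p^kM_1}.
\]
For $x>0$ and $1\le k\le4$ we have $0\le x^{-k}-1+k(x-1)\le C(x-1)^2(1+x^{-k})$. Take $x=Q/p$. Then $\E x=1$ and $\E(x-1)^4\le C\varrho^2$. Also $\E x^{-8}\le C$, because $\kappa Q\ge G^\top V_0G\sim\chi^2_p$. The Cauchy--Schwarz inequality gives $1\le M_k\le1+C\varrho\le C$. By the inequality of arithmetic and geometric means, $\phi(t)\ge(1+2t)^{-p/2}$, so $M_1\ge p/(p-2)$. This proves the claims on $a$ and on $b:=\E\tau$.

For $v>0$ let $f(v)=1/\E(v+\tau)^{-1}$ and $\psi(v)=v+b-f(v)$. Then $W=af(V_0)$, and we set $R=\psi(V_0)$. Positivity of $\tau$ and Jensen's inequality give $v\le f(v)\le v+b$, so $0\le\psi\le b$. Take expectations in
\[
\frac1{v+\tau}=\frac1{v+b}-\frac{\tau-b}{(v+b)^2}+\frac{(\tau-b)^2}{(v+b)^2(v+\tau)}
\]
and multiply by $f(v)(v+b)$. This yields
\begin{equation}\label{psi}
\psi(v)=\frac{f(v)}{v+b}\,\E\frac{(\tau-b)^2}{v+\tau}\le\frac{\Var\tau}{v}\le\frac{C}{p^2v}.
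\end{equation}
Hence $0\preceq R\preceq Cp^{-2}\Lambda$ and $R^2\preceq Cp^{-3}\Lambda$. The first relation gives $\|R\|_\infty\le Cp^{-2}$. The second gives $\|Re_j\|_1\le\sqrt p\,\|Re_j\|_2\le C/p$.

Every eigenvalue $v$ of $V_0$ is at least $1/p$, so $v\le f(v)\le Cv$. Thus $c\Lambda\preceq pS\preceq C\Lambda$ and $W\Lambda W\preceq CV_0$. Also $(W-aV_0)\Lambda(W-aV_0)\preceq b^2\Lambda$. The diagonal entries of these relations give the bounds on the columns.

If $\|\Lambda\|_\op\le\kappa$, then $\varrho\le\kappa/p$ and $v\ge1/\kappa$. So $b=2/p+O(p^{-2})$, $\Var\tau=4p^{-2}+O(p^{-3})$ and $\E\tau^3=O(p^{-3})$. The equality in \eqref{psi} then gives $\psi(v)=4/(p^2v)+O(p^{-3})$.
\end{proof}

Let $\mathcal T=\{e_j,w_j:j\le p\}$, so that $|x|_\Lambda\le C$ and $\|x\|_2\le C$ on $\mathcal T$. Put $y_i(x)=\sqrt p\,x^\top U_i$, $N=\sum_iU_i$ and $\nu'=\nu/(\nu-1)$. Let $P$ be the orthogonal projection onto the eigenspaces of $\Lambda$ with eigenvalue at most $2$. Its rank is at least $p/2$. The signs $U_i=U(\Lambda^{1/2}u_i)$ do not involve the radii.

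\begin{lemma}[The directions]\label{dir}
Let Assumption \ref{A2} hold and $L\le n^{\nu-1}$. There is an event $\mathcal A$ of probability at least $1-p^{-2}$, determined by the $u_i$, on which the lines $\R U_i$ are distinct and
\begin{equation}\label{D1}
\Big|\frac1n\sum_iy_i(x)y_i(x')-x^\top(pS)x'\Big|\le C\epsilon_n\qquad(x,x'\in\mathcal T).
\end{equation}
If $n\le p^{36}$, then on $\mathcal A$, for all $x\in\mathcal T$ and $i\ne j$,
\begin{gather}
|y_i(x)|\le C\sqrt L,\qquad\Big|\sum_ky_k(x)\Big|\le C\sqrt{nL},\qquad\sum_k|y_k(x)|^{\nu'}\le Cn,\label{D2}\\
|U_i^\top PU_j|\le C\sqrt{L/p},\qquad|U_i^\top P(N-U_i)|\le C\sqrt{nL/p},\label{D3}\\
\|PU_i\|_2^2\ge c/\gamma,\qquad\|PN\|_2^2\ge cn/\gamma,\qquad\|N\|_2^2\le Cn\gamma .\label{D4}
\end{gather}
If $n>p^{36}$, then on $\mathcal A$ we have $\|N\|_2^2\le np^3$, and at most $Cn^2p^{-8}$ pairs $i\neq j$ satisfy $\dist(U_i,\R U_j)\le2p^{-12}$.
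\end{lemma}

\begin{proof}
It suffices to show that each family of inequalities fails with probability $O(p^{-3})$. Since $\|\Lambda^{1/2}u_i\|_2\ge\kappa^{-1/2}$, we have $|y_i(x)|\le\sqrt{\kappa p}\,|x^\top\Lambda^{1/2}u_i|$. So for every fixed $x\in\R^p$ the $y_i(x)$ are independent and symmetric, with sub-Gaussian norm at most $C|x|_\Lambda$. Bernstein's inequality and a union bound give \eqref{D1}.

Let $n\le p^{36}$. Sub-Gaussian tail bounds give the first two parts of \eqref{D2}. They also give \eqref{D3} after conditioning on $U_i$, because $|PU_i|_\Lambda\le\sqrt2$. For $\nu'=2$, the last part of \eqref{D2} follows from \eqref{D1}. For $\nu'>2$, let $y_{(k)}$ be the $k$th largest of the $|y_i(x)|$. We have $\PP(y_{(k)}>t)\le(2en/k)^ke^{-ckt^2}$. A union bound gives $y_{(k)}^2\le C\{\log(en/k)+L/k\}$ for all $k$ and all $x\in\mathcal T$. Hence $\sum_ky_{(k)}^{\nu'}\le C(n+L^{\nu'/2})\le Cn$.

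For \eqref{D4}, write $U_i=U(G_i)$ with $G_i\sim N(0,\Lambda)$. Gaussian concentration gives $\|PG_i\|_2^2\ge p/(4\kappa)$ and $\|G_i\|_2^2\le Cp\gamma$ for all $i$. This proves the first part. Next,
\[
\|PN\|_2^2=\sum_i\|PU_i\|_2^2+\sum_{i\ne j}U_i^\top PU_j .
\]
Given the lines $\R U_i$, the last sum is a quadratic form in independent random signs. By \eqref{D3}, its matrix has Frobenius norm at most $Cn\sqrt{L/p}$. The Hanson--Wright inequality bounds the sum in modulus by $CnL\sqrt{L/p}$. This is negligible beside $n/\gamma$, since $\gamma\le1+L$, and the second part follows.

For the third part we use the Gaussian device of \cite{HKZ}. We have $\E e^{x^\top N}\le\exp(C'n|x|_\Lambda^2/p)$ for a constant $C'$. Let $Z\sim N(0,I)$ be independent of $N$, and let $t=p/(8C'n\|\Lambda\|_\op)$. Then
\[
\E e^{t\|N\|_2^2}=\E e^{\sqrt{2t}\,Z^\top N}\le\E\exp(2C'tn\,Z^\top\Lambda Z/p)\le e^{4C'tn}.
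\]
By Markov's inequality, $\|N\|_2^2\le4C'n+3L/t\le Cn\gamma$ with probability at least $1-p^{-3}$.

Let $n>p^{36}$. For a unit vector $x$ we have $|x^\top U_i|\ge|x^\top\Lambda^{1/2}u_i|/\sqrt p$, and a coordinate of $u_i$ has density at most $C\sqrt p$. So $\PP(|x^\top U_i|\le t)\le Cpt$. Conditioning on $U_j$ and taking $x\perp U_j$ gives $\PP\{\dist(U_i,\R U_j)\le2p^{-12}\}\le Cp^{-11}$. Also $\E\|N\|_2^2=n$. Both claims now follow from Markov's inequality.
\end{proof}

If $\hat\mu=\mu$, centring has no effect. Otherwise write $\hat\mu-\mu=dz$, with $d>0$ and $\|z\|_2=1$, and put
\[
\omega_i=\dist(z,\R U_i),\qquad t_i=\min(1,d/\xi_i).
\]
For unit vectors $x,x'$ we have $\dist(x,\R x')=\|xx^\top-x'x'^\top\|_\op$. Therefore
\begin{equation}\label{tri}
\dist(U_i,\R U_j)\le\omega_i+\omega_j .
\end{equation}

\begin{lemma}[Effect of centring]\label{geo}
Suppose that the lines $\R U_i$ are distinct. Then $\sum_i\hat U_i=0$ if $\hat\mu$ is not a data point, and $\|\sum_i\hat U_i\|_2\le1$ in any case. If $\omega_i>0$, then $\hat U_i=\alpha_iU_i-\beta_iz$, where
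\[
\alpha_i=\frac{\xi_i}{\|X_i-\hat\mu\|_2},\qquad\beta_i=\frac{d}{\|X_i-\hat\mu\|_2},\qquad|\alpha_i-1|\le\beta_i,\qquad\frac{t_i}2\le\beta_i\le\frac{t_i}{\omega_i}.
\]
Moreover,
\begin{equation}\label{budget}
\sum_{i:\,\omega_i>0}\omega_i^2\beta_i\le\sum_i\omega_i\|\hat U_i-U_i\|_2\le2(\|N\|_2+1).
\end{equation}
\end{lemma}

\begin{proof}
The data points are distinct, so the first claim is the subgradient condition for $\hat\mu$. The formula for $\hat U_i$ follows from $X_i-\hat\mu=\xi_iU_i-dz$. The bounds on $\alpha_i$ and $\beta_i$ follow from the triangle inequality and from
\[
\omega_i\max(\xi_i,d)\le\|\xi_iU_i-dz\|_2\le2\max(\xi_i,d).
\]
Also $\|\hat U_i-U_i\|_2\ge\dist(\hat U_i,\R U_i)=\beta_i\omega_i$, which gives the first inequality in \eqref{budget}.

For $\omega_i>0$, let $\vartheta,\hat\vartheta\in(0,\pi)$ be the angles that $U_i$ and $\hat U_i$ make with $z$. Subtracting $dz$ leaves the component orthogonal to $z$ unchanged. So the two vectors lie in one half-plane bounded by $\R z$, and $\hat\vartheta\ge\vartheta$. By concavity of the sine,
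\[
z^\top(U_i-\hat U_i)=\cos\vartheta-\cos\hat\vartheta=\sin\frac{\vartheta+\hat\vartheta}2\,\|\hat U_i-U_i\|_2\ge\frac{\omega_i}2\|\hat U_i-U_i\|_2 .
\]
If $\omega_i=0$, the left side is still nonnegative. Summing over $i$ gives the second inequality in \eqref{budget}.
\end{proof}

\begin{lemma}[Estimation error]\label{est}
There are an absolute constant $c_0$ and a constant $C_1$ such that on $\mathcal A$, for all radii with $C_1\delta_n\le1$,
\[
\|\hat\Sigma-pS\|_\infty\le C_1\delta_n,\qquad\|\hat\Sigma W-I\|_\infty\le C_1\delta_n .
\]
\end{lemma}

\begin{proof}
Put $\hat y_i(x)=\sqrt p\,x^\top\hat U_i$. By \eqref{D1}, it suffices to bound
\[
\mathcal E=\max_{x,x'\in\mathcal T}\frac1n\sum_i|\hat y_i(x)\hat y_i(x')-y_i(x)y_i(x')|
\]
by $C\delta_n$. We may assume $\hat\mu\ne\mu$.

First let $n>p^{36}$. By \eqref{tri} and Lemma \ref{dir}, at most $1+Cnp^{-4}$ indices have $\omega_i\le p^{-12}$. Apply \eqref{budget} to the others. This gives
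\[
\mathcal E\le\frac{Cp}n\sum_i\|\hat U_i-U_i\|_2\le Cp\Big(p^{-4}+\frac{p^{12}p^{3/2}}{\sqrt n}\Big)\le Cp^{-3}.
\]

Now let $n\le p^{36}$. In this proof, $x\lesssim y$ means $x\le C\gamma^ky$ with an absolute exponent $k$. We take $c_0$ and $C_1$ large compared with the finitely many exponents and constants that occur. The hypothesis gives $\sqrt n\ge C_1\gamma^{c_0}$, and $\gamma\le1+L$. So any quantity that is $\lesssim n^{-1/2}+\sqrt{L/p}$ is smaller than a prescribed positive constant.

\emph{Step 1: all but one of the lines are far from $z$.} For $i\neq j$, \eqref{D3} and \eqref{D4} give
\[
\dist(U_i,\R U_j)^2\ge\dist(PU_i,\R PU_j)^2=\|PU_i\|_2^2-\frac{(U_i^\top PU_j)^2}{\|PU_j\|_2^2}\ge4\omega_*^2,
\]
where $\omega_*=c\gamma^{-1/2}$. By \eqref{tri}, the set $J_0=\{i:\omega_i<\omega_*\}$ has at most one element. It contains any index with $X_i=\hat\mu$. Lemma \ref{geo} therefore gives
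\[
\Big\|\sum_{i\notin J_0}\hat U_i\Big\|_2\le1,\qquad B':=\sum_{i\notin J_0}\beta_i\lesssim\sqrt n,\qquad\max_{i\notin J_0}\beta_i\lesssim1 .
\]

\emph{Step 2: every line is far from $z$.} The first of these bounds says that $\|B'z-N-D\|_2\le1$, where $D=\sum_ib_iU_i$, with $b_i=\alpha_i-1$ off $J_0$ and $b_i=-1$ on $J_0$. We have $\max_i|b_i|\lesssim1$ and $\sum_i|b_i|\lesssim\sqrt n$. By \eqref{D3},
\[
\|PD\|_2^2\le\sum_ib_i^2+C\Big(\sum_i|b_i|\Big)^2\sqrt{L/p}\lesssim n\big(n^{-1/2}+\sqrt{L/p}\big).
\]
For every $i$, \eqref{D3} and \eqref{D4} also give $\dist(PN,\R PU_i)^2\ge cn/\gamma-C\gamma(1+nL/p)$. Hence
\[
B'\omega_i=\dist(B'z,\R U_i)\ge\dist(PN,\R PU_i)-\|PD\|_2-1\ge c\sqrt{n/\gamma}.
\]
Thus $\omega_i\gtrsim1$ for all $i$, and $B'\gtrsim\sqrt n$. In particular $\hat\mu$ is not a data point. With $B=\sum_i\beta_i$, Lemma \ref{geo} now gives
\begin{equation}\label{mass}
Bz=\sum_i\alpha_iU_i,\qquad\sqrt n\lesssim B\lesssim\sqrt n,\qquad t_i/2\le\beta_i\lesssim t_i .
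\end{equation}

\emph{Step 3: $z$ has small projections.} Let $g(x)=\sqrt p\,x^\top z$ for $x\in\mathcal T$. By \eqref{mass}, \eqref{D2} and $|\alpha_i-1|\le\beta_i$,
\begin{equation}\label{deloc}
|g(x)|\le\frac{|\sum_iy_i(x)|+\sum_i\beta_i|y_i(x)|}{B}\lesssim\sqrt L,\qquad|\hat y_i(x)-y_i(x)|\lesssim\beta_i\sqrt L .
\end{equation}
It follows that
\begin{equation}\label{Ebd}
\mathcal E\lesssim\frac{\sqrt L}n\max_{x\in\mathcal T}\sum_it_i|y_i(x)|+\frac Ln\sum_it_i^2 .
\end{equation}
Since $t_i\le1$ and $\sum_it_i\lesssim\sqrt n$, \eqref{D2} gives $\mathcal E\lesssim L/\sqrt n=\sqrt L\,\epsilon_n$.

\emph{Step 4: the bound in terms of $\zeta_n$.} Put $t_i(h)=\min(h,d/\xi_i)$ and $F(h)=\sum_it_i(h)^\nu/\{\sum_it_i(h)\}^\nu$. The function $F$ is continuous and piecewise smooth. Its derivative is a nonnegative multiple of $h^{\nu-1}\sum_it_i(h)-\sum_it_i(h)^\nu\ge0$. So $F(1)\le F(\infty)=\zeta_nn^{1-\nu}$, and
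\[
\sum_it_i^2\le\sum_it_i^\nu\lesssim\zeta_nn^{1-\nu/2}\le\zeta_n\sqrt{n/L}.
\]
The last inequality uses $L\le n^{\nu-1}$. H\"older's inequality and \eqref{D2} give
\[
\sum_it_i|y_i(x)|\lesssim(\zeta_nn^{1-\nu/2})^{1/\nu}n^{1/\nu'}\le\zeta_n\sqrt n .
\]
So \eqref{Ebd} also yields $\mathcal E\lesssim\zeta_n\epsilon_n$, which completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}\label{pf1}

\begin{proof}
Work on $\mathcal A$ and write $\lambda=\lambda_n$, $\hat V=\VS$. Given Lemma \ref{est}, we adapt the usual arguments for constrained $l_1$ minimization \citep{BRT,CLL,CLZ} to the target $W$. By Lemma \ref{pop}, $W-aV_0$ has $L_1$ norm at most $C/p$ and off-diagonal entries of order $p^{-2}$. So it suffices to prove (a) and (b) for $\hat V-W$. Part (c) follows from Lemma \ref{pop} and $\|V_0\|_\op\le\kappa$.

(a) By Lemma \ref{est}, $W$ is feasible for \eqref{prog}. The program separates over columns, so $\|\hat V_1e_j\|_1\le\|w_j\|_1\le CT$. Let $h_j=\hat V_1e_j-w_j$, with coordinates $h_{ij}$. Then $\|\hat\Sigma h_j\|_\infty\le2\lambda$. The identity $h_j=W\hat\Sigma h_j+(I-W\hat\Sigma)h_j$ gives
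\[
\|h_j\|_\infty\le2\lambda\|W\|_{L_1}+\lambda\|h_j\|_1\le CT\lambda .
\]
Since $W$ is symmetric, it follows that
\begin{equation}\label{sup}
\|\hat V-W\|_\infty\le CT\lambda .
\end{equation}
For $t>0$, the set $J_j(t)=\{i:|v_{ij}|>t\}$ has at most $st^{-q}$ elements, and $\sum_{i\notin J_j(t)}|w_{ij}|\le st^{1-q}+C/p$. By the triangle inequality, every $x$ with $\|x\|_1\le\|w_j\|_1$ satisfies
\begin{equation}\label{cone}
\|x-w_j\|_1\le2\sum_{i\in J_j(t)}|x_i-w_{ij}|+2st^{1-q}+C/p .
\end{equation}
Symmetrization does not increase the modulus of any entry, so we may take $x=\hat Ve_j$. With $t=T\lambda$ and \eqref{sup}, this gives the $L_1$ bound. The Frobenius bound follows from $\|A\|_F^2\le p\|A\|_{L_1}\|A\|_\infty$ and $t/p\le t^{2-q}+p^{-2}$.

(b) Put $k=s\lambda^{-q}\ge1$, so that $k\lambda\le c_1$. Taking $x=\hat V_1e_j$ and $t=\lambda$ in \eqref{cone} gives
\[
\|h_j\|_1\le2\sqrt{\kappa k}\,|h_j|_\Lambda+2k\lambda+C/p .
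\]
By Lemmas \ref{pop} and \ref{est},
\[
c|h_j|_\Lambda^2\le h_j^\top(pS)h_j\le2\lambda\|h_j\|_1+\lambda\|h_j\|_1^2 .
\]
Substitute the first inequality into the second. For small $c_1$, the term $8\kappa k\lambda|h_j|_\Lambda^2$ is absorbed on the left, and $2k\lambda+C/p\le1$. We obtain $|h_j|_\Lambda^2\le C(\sqrt k\lambda|h_j|_\Lambda+k\lambda^2+\lambda/p)$. Hence
\begin{equation}\label{col}
|h_j|_\Lambda^2\le C(k\lambda^2+\lambda/p)\le C(k\lambda^2+p^{-2}),\qquad
\sqrt k\|h_j\|_2+\|h_j\|_1\le C(k\lambda+p^{-1}).
\end{equation}
Since $|\hat v_{ij}-w_{ij}|\le\max(|h_{ij}|,|h_{ji}|)$, the Frobenius bound follows.

For the operator norm, split $\hat V-W$ along the symmetric set $J=\{(i,j):|v_{ij}|>\lambda\}$, which has at most $k$ elements in each row. Off $J$ we have $|\hat v_{ij}-w_{ij}|\le|h_{ij}|+2|w_{ij}|$. So this part is a symmetric matrix with $L_1$ norm at most $C(k\lambda+p^{-1})$. On $J$, the entries are dominated in modulus by those of $M+M^\top$, where $M_{ij}=|h_{ij}|\mathbf 1\{(i,j)\in J\}$. By the Cauchy--Schwarz inequality,
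\[
\|M^\top x\|_2^2\le\sum_j\|h_j\|_2^2\sum_{i:(i,j)\in J}x_i^2\le k\max_j\|h_j\|_2^2\,\|x\|_2^2 .
\]
By \eqref{col}, this part also has operator norm at most $C(k\lambda+p^{-1})$.
\end{proof}

\subsubsection{Proof of Theorem \ref{sharp}}\label{pf2}

\begin{proof}
In (a) and (c) we take $\nu=\kappa=2$. Then $\gamma\le2$ and all constants are absolute.

(a) Here $v_1=(4/3,-2/3,0,\dots,0)^\top$, and $W$ has the same block structure as $V_0$. Lemma \ref{pop} gives
\[
\|w_1\|_1\le(1-2/p)\{2+2/p+O(p^{-2})\}=2-2/p+O(p^{-2}).
\]
Work on $\mathcal A$. Since $n\ge p^5$, we have $C_1\delta_n\le p^{-2}$ for all radii. If $\lambda_n\ge p^{-2}$, then $W$ is feasible, and so $\|\hat V_1e_1\|_1\le\|w_1\|_1$. If $\lambda_n<p^{-2}$, then $\|\hat\Sigma h_1\|_\infty\le2p^{-2}$. Also $\hat\Sigma\succeq pS-p^{-1}I\succeq cI$, so $\|h_1\|_2\le Cp^{-3/2}$. In both cases
\[
|\hat v_{11}|+|\hat v_{21}|\le2-2/p+O(p^{-3/2}).
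\]
Since $|v_{11}|+|v_{21}|=2$, one of the two entries has error at least $1/(2p)$.

(b) If $v_{ij}=0$, Lemma \ref{pop} gives $w_{ij}=-aR_{ij}=-4p^{-2}\Lambda_{ij}+O(p^{-3})$. Combine this with \eqref{sup} and $\lambda_n\ge C_1p^{-3}$.

(c) Let $r_i=\eta_2n^{-1/2}$ with probability $\eta_1n^{-1/2}$, and $r_i=1$ otherwise. The small constants $\eta_1,\eta_2$ are chosen below. Then $\E r_i^{-1}\le1+\eta_1/\eta_2$. Let $K$ index the small radii. With probability tending to one, $\mathcal A$ holds, $\eta_1\sqrt n/2\le|K|\le2\eta_1\sqrt n$, and
\begin{equation}\label{bulk}
\Big\|\frac pn\sum_{i\notin K}U_iU_i^\top-I\Big\|_\infty\le C\epsilon_n .
\end{equation}
The last statement is Bernstein's inequality given the radii.

We have $C_1\delta_n\le1$, and $\hat\mu\neq\mu$ because $N\ne0$. So \eqref{mass} and \eqref{deloc} apply. In particular $c\sqrt n\le\sum_it_i\le|K|+nd$, which gives $d\ge c/(2\sqrt n)$ for small $\eta_1$. Off $K$ the $t_i$ are equal, so $\beta_i\le C/\sqrt n$ there. By \eqref{deloc} and \eqref{D1}, the bound \eqref{bulk} then remains true with $\hat U_i$ in place of $U_i$.

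On $K$ we have $\xi_i/d\le C\eta_2$, so $\alpha_i=O(\eta_2)$ and $\beta_i=1+O(\eta_2)$. With $g=\sqrt p\,z$, this gives $\hat y_i(e_j)=-g_j+O(\eta_2\sqrt L)$. Put $\ell=|K|L/n$, which is of order $L/\sqrt n$ and at most $1$. For small $\eta_2$ and large $p$,
\[
\Big\|\hat\Sigma-I-\frac{|K|}ngg^\top\Big\|_\infty\le C\eta_2\ell+C\epsilon_n\le\frac\ell{10}.
\]
Almost surely the sample is not collinear, so its spatial median is unique and rotation equivariant. Hence $z$ is uniform on the sphere, and with probability tending to one some $j$ has $g_j^2\ge L$. Since $\|g\|_2^2=p$, some $k$ has $g_k^2\le1$. Using $\|g\|_\infty\le C\sqrt L$ and Lemma \ref{est}, we get
\[
\hat\Sigma_{jj}\ge1+0.9\ell,\qquad\|\hat\Sigma e_k-e_k\|_\infty\le\ell/5,\qquad\|\hat\Sigma\|_\infty\le2 .
\]
The first inequality proves the claim on $p\hat S$. If $\lambda_n\le\ell/2$, feasibility gives
\[
0.4\ell\le|e_j^\top\hat\Sigma(\hat V_1e_j-e_j)|\le2\|\hat V_1e_j-e_j\|_1 .
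\]
If $\lambda_n>\ell/2$, then $(1-\ell/4)e_k$ is feasible for column $k$, so $\|\hat V_1e_k\|_1\le1-\ell/4$. In either case $\|\hat V_1-I\|_{L_1}\ge\ell/5$.
\end{proof}

\subsection{Appendix B: Proofs for RSCLIME and Graph Recovery}

\begin{lemma}[Median splits]\label{angle}
Let Assumption \ref{A2} hold, let $\mathcal I$ be either half of the sample, and let $\epsilon_n\le c$. Fix nonzero $x,x'$. There is an event of probability at least $1-Cp^{-5}$, determined by $(u_i)_{i\in\mathcal I}$, on which for every centre and all radii
\[
|\hat A(x,x')-A(x,x')|\le C\epsilon_n .
\]
If $x'=e_k$, $x_j=1$ for some $j\ne k$, and $|x|_\Lambda\le2\sqrt\kappa$, then on such an event also
\[
\big|\hat\rho(x,x')-|x|_\Lambda/|x'|_\Lambda\big|\le C\epsilon_n .
\]
\end{lemma}

\begin{proof}
Let $H_0(x)=\{i\in\mathcal I:x^\top U_i>0\}$, which does not depend on the radii. The values $x^\top X_i$ with $i\in H_0(x)$ are strictly larger than all the others. So $H(x)$ and $H_0(x)$ are nested, and
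\[
|H(x)\triangle H_0(x)|=\big||H_0(x)|-\lfloor|\mathcal I|/2\rfloor\big| .
\]
By rotation invariance of $u_i$, the counts $|H_0(x)|$ and $|H_0(x)\triangle H_0(x')|$ are binomial, with success probabilities $1/2$ and $A(x,x')/\pi$. Hoeffding's inequality proves the first claim.

For the second, work in the inner product $\langle\cdot,\cdot\rangle_\Lambda$. The parallelogram spanned by $x$ and $x'$ has area
\[
|x|_\Lambda|x+x'|_\Lambda\sin A(x,x+x')=|x'|_\Lambda|x+x'|_\Lambda\sin A(x',x+x').
\]
Its base $|e_k|_\Lambda$ and its height $\min_t|x-te_k|_\Lambda$ are both at least $\kappa^{-1/2}$. All the lengths are at most $3\sqrt\kappa$. So both sines are at least $c$, and the ratio of the second to the first is $|x|_\Lambda/|x'|_\Lambda$. Apply the first claim to these two angles.
\end{proof}

\subsubsection{Proof of Theorem \ref{ref}}\label{pf3}

\begin{proof}
Put $\epsilon=\epsilon_n+s\lambda_n^{2-q}$. If $n\le p^4L$, the conditions give $\epsilon\le1/C_1+c_1$. Otherwise $\epsilon\le p^{-2}$. After enlarging $C_1$ and $p_0$ and decreasing $c_1$, we may assume that $\epsilon$ is a sufficiently small constant or less.

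Apply Lemma \ref{angle} to pairs of basis vectors, and recall that $\sum_k\Lambda_{kk}=p$. On either half of the sample, outside an event of probability $O(p^{-3})$,
\begin{equation}\label{len}
\max_k|\hat l_k-\Lambda_{kk}^{1/2}|\le C\epsilon_n,\qquad\|\hat\Lambda-\Lambda\|_\infty\le C\epsilon_n .
\end{equation}

\emph{The pilot.} If $n\le p^4L$, then $p^{-2}\le\epsilon_n$. On the event $\mathcal A$ for the first half, \eqref{col} and Lemma \ref{pop} give $|\tilde Ve_j-av_j|_\Lambda^2\le C\epsilon$. If $n>p^4L$, write $\hat\Lambda=\Lambda^{1/2}(I+F)\Lambda^{1/2}$. By \eqref{len}, $\|F\|_\op\le Cp\epsilon_n\le1/2$. Hence
\[
|\tilde Ve_j-v_j|_\Lambda^2\le4\|F\|_\op^2v_{jj}\le Cp^2\epsilon_n^2\le C\epsilon_n .
\]
In both cases $\tilde V_{jj}\ge c$, and $D_j=\theta_j-v_j/v_{jj}$ satisfies $|D_j|_\Lambda^2\le C\epsilon$. In particular $|\theta_j|_\Lambda\le2\sqrt\kappa$ and $\|\theta_j\|_2\le C$.

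\emph{The correction.} Expand $\langle D_j,D_k\rangle_\Lambda$, using $\Lambda v_j=e_j$ and $\theta_j(j)=1$. This gives the exact identities
\begin{align}
|\theta_j|_\Lambda^2&=v_{jj}^{-1}+|D_j|_\Lambda^2,\label{id1}\\
v_{jk}&=v_{jj}\theta_j(k)+v_{kk}\theta_k(j)-v_{jj}v_{kk}\langle\theta_j,\theta_k\rangle_\Lambda+v_{jj}v_{kk}\langle D_j,D_k\rangle_\Lambda .\label{id2}
\end{align}
Condition on the first half of the sample. Then the $\theta_j$ are fixed, and by Assumption \ref{A3} the remaining directions are still independent and uniform. Apply Lemma \ref{angle} to the pairs $(\theta_j,\theta_k)$ and $(\theta_j,e_{j+1})$, and use \eqref{len}. Outside an event of probability $O(p^{-3})$,
\[
|\hat A(\theta_j,\theta_k)-A(\theta_j,\theta_k)|\le C\epsilon_n,\qquad\big|\hat\sigma_j-|\theta_j|_\Lambda\big|\le C\epsilon_n
\]
for all $j,k$. By \eqref{id1}, both $\hat\sigma_j$ and $|\theta_j|_\Lambda$ equal $v_{jj}^{-1/2}+O(\epsilon)$. Since $\langle\theta_j,\theta_k\rangle_\Lambda=|\theta_j|_\Lambda|\theta_k|_\Lambda\cos A(\theta_j,\theta_k)$, each term of \eqref{step} is within $C\epsilon$ of the corresponding term of \eqref{id2}. The last term of \eqref{id2} is $O(\epsilon)$. So for large $C_2$,
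\begin{equation}\label{fin}
\max_{j,k}|\check v_{jk}-v_{jk}|\le C\epsilon\le\tau_n/2 .
\end{equation}
The total failure probability is at most $p^{-2}+O(p^{-3})\le2p^{-2}$.

\emph{Thresholding.} A retained entry has $|v_{jk}|>\tau_n/2$ and error at most $\tau_n/2$. A deleted entry has error $|v_{jk}|\le3\tau_n/2$. So every error is at most
\[
2\min(|v_{jk}|,\tau_n)\le2|v_{jk}|^q\tau_n^{1-q}.
\]
The entrywise bound is immediate, and summing over a column gives the $L_1$ bound. Their product bounds the normalized squared Frobenius norm.
\end{proof}

\subsubsection{Proof of Theorem \ref{graph}}\label{pf4}

\begin{proof}
By Theorem \ref{main}(a), $|\hat v_{ij}-av_{ij}|\le\tau$ for $i\ne j$. If $v_{ij}=0$, the entry is therefore deleted. If $v_{ij}\neq0$, then $|av_{ij}|>2\tau$, so the entry is retained with the correct sign. Part (b) follows in the same way from \eqref{fin}.
\end{proof}

\end{document}
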